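# Repetition and Majority Codes Are Asymptotically Optimal over Widely Spread Composite Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary symmetric source is sent, under Hamming distortion and with $b$ channel uses per source bit, over a composite binary symmetric channel whose crossover probability $\alpha$ is known only to the receiver. Let $\Lambda$ be the piecewise linear function with $\Lambda(2k+1)=(2k+1)\binom{2k}{k}4^{-k}$ and $\Lambda(1/b)=\Lambda(b)/b$. We prove that for every $b>0$, a code of any blocklength can have $\frac12-D(\alpha)>(\Lambda(b)+\epsilon)(\frac12-\alpha)$ in only $O_b(\epsilon^{-8})$ octaves of $1-2\alpha$. Hence $\Lambda(b)$ is the steepest slope that the distortion curve of a code sequence can have at $\alpha=\frac12$. Shannon's bound allows the slope $\sqrt b$.

The result determines the optimal expected distortion $D^e$ to leading order in the very noisy regime where each octave contributes a vanishing share of $\mathbb E(1-2\alpha)$. There $(\frac12-D^e)/\mathbb E(\frac12-\alpha)\to\Lambda(b)$, and repetition codes ($b\ge1$) or majority encoders ($b\le1$) attain the limit. In the same regime this ratio tends to $0$ for separation schemes, and is asymptotically at most $1$ for the joint schemes of Liang, Goldsmith and Effros. At their bandwidth ratio $b=2$, the possible improvement in this regime is exactly a factor $5/4$.

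## I. Introduction

In a composite channel the state is drawn once and is hidden from the transmitter, so one encoder has to serve many noise levels. Liang, Goldsmith and Effros [1] showed that source-channel separation is then optimal for distortion versus outage, but not for expected distortion. Their main example for the second metric is a binary symmetric source (BSS) sent over a composite binary symmetric channel (BSC) with bandwidth expansion. They compare layered separation, systematic coding after [2], and quantization residue splitting after [3]. The best of the three depends on the state distribution. They give no converse showing how much better another code could be.

With one channel use per source bit, uncoded transmission is optimal in all states at once [4]. Otherwise the problem is an instance of source broadcasting with bandwidth mismatch. The main converse method is due to Reznic, Feder and Zamir [5] and was extended in [6]–[8]. It gives little when the channel is very noisy. Put $\rho_i=1-2\alpha_i$ and $G_i=1-2D_i$ for two states. To leading order, the binary bound of [8, Theorem 2 and (19)] reads
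$$\theta\,(G_1/\rho_1)^2+(1-\theta)(G_2/\rho_2)^2\le b,\qquad 0\le\theta\le1 .$$
This permits the Shannon value $G_i=\sqrt b\,\rho_i$ in both states.

Nor is it evident that short codes should be good. On the erasure channel, Roozbehani and Polyanskiy [9] proved that no systematic linear code of rate $1/2$ dominates repetition, yet they exhibited nonlinear codes that outperform repetition at every noise level.

In this work we find the exact leading constant for the BSC, for every bandwidth ratio and among all codes, when the state is spread over many scales. A long code can reach the Shannon value in any one chosen state. We show that it can beat repetition by a fixed margin on only a bounded number of scales, with a bound that does not depend on the blocklength. To our knowledge, no earlier converse for this problem has a leading constant below $\sqrt b$. The result concerns very noisy channels, where the distortion is near $1/2$. It does not give the exact optimum for a fixed two-state channel.

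The proof shows that, at all but a few scales, the posterior mean of the source is nearly linear in the channel noise, whatever the encoder. A Khintchine-type inequality then bounds what a linear statistic can achieve.

Section II sets up the model. Section III states the converse and derives the optimal expected distortion, and Section IV proves the converse. Section V treats the schemes of [1], and Section VI concludes. The Khintchine-type inequality is proved in the Appendix.

## II. System Model and Performance Metrics

### A. The Composite BSC

The source $V$ is uniform on $\{\pm1\}^n$. An arbitrary encoder maps it to $X\in\{\pm1\}^m$, where $m\le bn$. We index the channel state by $\rho=1-2\alpha\in[0,1]$. The output is $Y_j=X_jZ_j$, where the $Z_j$ are independent signs of mean $\rho$. The decoder knows $\rho$.

Let $D(\rho)$ be the average Hamming distortion of the best decoder, and call $G(\rho)=1-2D(\rho)$ the *advantage* of the code. It is nondecreasing in $\rho$, since a noisier BSC is a degraded one. Uncoded transmission has $G(\rho)=\rho$.

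The state $\rho_S$ is random, with $\mathbb E\rho_S>0$. The *expected distortion* $D^e$ is the infimum of $\mathbb ED(\rho_S)$ over all blocklengths and encoders. The *octaves* are the intervals $O_k=(2^{-k-1},2^{-k}]$ for $k\ge0$. We measure the concentration of the state by
$$\Delta=\max_k\frac{\mathbb E[\rho_S\mathbf 1\{\rho_S\in O_k\}]}{\mathbb E\rho_S}.$$
For example, the $L$ states $\rho=2^{-k}$, $1\le k\le L$, with probabilities proportional to $2^k$, have $\Delta=1/L$.

Information is in nats. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|U\|^2=\mathbb E|U|^2$, and $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|$. Constants $C_b$, and those implied by $\lesssim$, depend only on $b$.

### B. The Function $\Lambda$

Let $p_k=\binom{2k}{k}4^{-k}$. Set $\Lambda(2k+1)=(2k+1)p_k$ and $\Lambda(1/(2k+1))=p_k$ for $k\ge0$, and interpolate linearly. Explicitly, for $k\ge1$,
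$$\Lambda(b)=\begin{cases}\frac{p_k}{2}(2k+1+b),& 2k-1\le b\le 2k+1,\\[2pt] \frac{p_k}{2}\big((2k+1)b+1\big),& 2k-1\le 1/b\le 2k+1.\end{cases}\tag{1}$$
Thus $\Lambda(1)=1$, $\Lambda(2)=5/4$ and $\Lambda(3)=3/2$. We have $\Lambda(b)<\sqrt b$ for $b\ne1$, and $\Lambda(b)/\sqrt b\to\sqrt{2/\pi}$ as $b\to0$ or $b\to\infty$.

## III. Optimal Expected Distortion

**Theorem 1.** *Fix $b>0$. For every $n$, every encoder with $m\le bn$, and every $0<\epsilon\le1$, the set*
$$\{\rho\in(0,1]:\ G(\rho)>(\Lambda(b)+\epsilon)\rho\}$$
*meets at most $C_b\,\epsilon^{-8}$ octaves.*

Uniformity in $n$ is the essential point. For a fixed code one can expand $G$ around $\rho=0$, but the range in which that expansion is valid may shrink as $n$ grows. We defer the proof to Section IV and first draw the consequences.

**Theorem 2.** *Fix $b>0$.*

*(a) Every composite BSC with $\mathbb E\rho_S>0$ satisfies*
$$\Lambda(b)-C_b\Delta\ \le\ \frac{1-2D^e}{\mathbb E\rho_S}\ \le\ \Lambda(b)+C_b\Delta^{1/8}.$$

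*(b) Every sequence of codes, with advantages $G_n$, satisfies*
$$\limsup_{\rho\to0}\ \liminf_{n\to\infty}\ G_n(\rho)/\rho\le\Lambda(b).$$

*One code sequence, which does not depend on the state distribution, achieves the lower bound in (a) and equality in (b).*

**Proof.** Let $\tilde{\mathbb E}$ denote expectation under the state law reweighted by $\rho/\mathbb E\rho_S$. This law gives each octave probability at most $\Delta$.

*Achievability:* The majority of $2k+1$ uniform signs has correlation $p_k$ with each of them. Repeating a bit $2k+1$ times and decoding by majority therefore gives an advantage that is an odd polynomial in $\rho$ with linear term $(2k+1)p_k\rho$. Sending the majority of $2k+1$ source bits, and using the output as the estimate of each, gives advantage $p_k\rho$.

Time sharing between the two codes whose bandwidth ratios are adjacent to $b$ gives $G(\rho)=\Lambda(b)\rho+O_b(\rho^3)$ in the limit $n\to\infty$. It remains to note that $\tilde{\mathbb E}\rho^2\le\Delta\sum_k4^{-k}=4\Delta/3$.

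*Converse:* We have $G/\rho\le\sqrt{2b}$ by (3) below. Theorem 1 then gives
$$\tilde{\mathbb E}\,(G/\rho-\Lambda(b))_+\le\int_0^{\sqrt{2b}}\min\{1,\ C_b\Delta\min(\epsilon,1)^{-8}\}\,d\epsilon\lesssim\Delta^{1/8},$$
which proves (a).

If (b) failed, then for some $\epsilon>0$ we would have $\liminf_nG_n(\rho)>(\Lambda(b)+\epsilon)\rho$ at points in infinitely many octaves. Choose a finite set of such points in more than $C_b\epsilon^{-8}$ octaves. For large $n$ it contradicts Theorem 1. ∎

Under the distortion versus outage metric of [1], a separate code tuned to the threshold state $\rho$ attains the Shannon advantage there, which is $(1+o(1))\sqrt b\,\rho$ for small $\rho$. By part (b), a single code that serves all thresholds can retain asymptotically the fraction $\Lambda(b)/\sqrt b$ of this advantage, and no more.

## IV. Proof of Theorem 1

Fix a code. Let $Y$ be the output in state $\rho$, and let $Y^1,Y^2,\dots$ be further outputs in that state for the same input, with independent noise. Put $\mu=\mu(Y)=\mathbb E[V|Y]$, so that $nG(\rho)=\sum_i\mathbb E|\mu_i|$.

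If $U$ is any conditional expectation of $V$, Jensen's inequality gives $\mathbb Ee^{\theta\cdot U}\le e^{|\theta|^2/2}$. The Donsker–Varadhan inequality then gives, for any random variable $T$,
$$\|\mathbb E[U|T]\|^2\le2I(U;T).\tag{2}$$
The capacity of the BSC is at most $\rho^2(1+\rho^2)/2$. Hence
$$\big(G(\rho)/\rho\big)^2\le\varphi(\rho):=\frac{\|\mu\|^2}{n\rho^2}\le b(1+\rho^2).\tag{3}$$
The function $\varphi$ is rational on $(0,1)$. We will show that $\varphi$ can fall only by using up a finite budget, and that beating $\Lambda(b)$ requires either using a budget or making $\varphi$ rise.

### A. The Effect of One Channel Use

For a function of $Y$, let $\partial_j$ denote half the difference between its values at $Y_j=1$ and $Y_j=-1$.

**Lemma 1.** *Let $F$ be a vector-valued function of $V$, let $\bar F=\mathbb E[F|Y]$, and let $0<\rho<1$.*

*(a) $\rho\,\frac{d}{d\rho}\|\bar F\|^2=2\sum_j\|\partial_j\bar F\|^2$.*

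*(b) The entries of $\partial_j\mu$ lie in $[-\rho,\rho]$. For $\rho\le1/2$, $\operatorname{Cov}(F,X_j|Y)$ equals $\partial_j\bar F/\rho$ times a scalar $1+O(\rho)$.*

*(c) If $\sigma<1$ and $(1+4\rho^2/(1-\rho^2))^M\le1+4\sigma^2$, then $\|\mathbb E[V|Y^1,\dots,Y^M]\|^2\le n\sigma^2\varphi(\sigma)$.*

**Proof.** Allow each coordinate its own channel, and write the $j$th as $W(y|x)=q(y)+x\,d(y)$. Condition on the other outputs. Let $\theta$ be the conditional mean of $X_j$, and $g$ the conditional covariance of $F$ and $X_j$.

By Bayes' rule, observing $y$ changes the mean of $F$ by $g\,d(y)/(q(y)+\theta d(y))$. The expected squared norm of the mean therefore increases by $|g|^2J_W(\theta)$, where
$$J_W(\theta)=\sum_y\frac{d(y)^2}{q(y)+\theta d(y)}.$$
For the BSC,
$$J_W(\theta)=\frac{\rho^2}{1-\rho^2\theta^2},\qquad \partial_j\bar F=\frac{\rho g}{1-\rho^2\theta^2},\qquad \operatorname{Cov}(F,X_j|Y)=\frac{(1-\rho^2)g}{(1+\rho\theta Y_j)^2}.$$
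Differentiating in the parameter of coordinate $j$ and summing over $j$ gives (a). For $F=V$ the entries of $g$ have modulus at most $1-\theta^2$, and (b) follows.

For (c), let $W$ consist of $M$ looks through the BSC. The function $J_W$ is convex. At $\theta=\pm1$ it equals
$$\tfrac14\chi^2\big(W(\cdot|1)\,\|\,W(\cdot|-1)\big)=\tfrac14\big[(1+4\rho^2/(1-\rho^2))^M-1\big]\le\sigma^2.$$
The BSC with parameter $\sigma$ has $J\ge\sigma^2$ everywhere. Replace the channels one coordinate at a time. ∎

Part (c) is an instance of the $\chi^2$ comparison of channels used in [9], [10].

### B. An Information Budget

Independent looks at the same codeword can share much information at only a few scales. The next lemma makes this precise, in the spirit of Montanari's pinning argument [11].

**Lemma 2.** *There is a nonincreasing function $\beta:(0,\infty)\to[0,b]$, depending on the code, such that for $\rho\le1/2$, $M\ge1$ and $\sigma\ge\sqrt M\rho$,*
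$$I(Y;Y^1,\dots,Y^M)\le4n\rho^2\big(\beta(\rho)-\beta(2\sigma)\big).$$

**Proof.** Let $T_\lambda$ reveal each $X_j$ independently with probability $1-e^{-\lambda}$, and put $h(\lambda)=I(X;T_\lambda)$. Two conditionally independent observations $T_\lambda,T'_{\lambda'}$ are together equivalent to $T_{\lambda+\lambda'}$. Hence $h$ is concave, and
$$I(T_\lambda;T'_{\lambda'})=h(\lambda)+h(\lambda')-h(\lambda+\lambda').$$
Also $0\le h(\lambda)\le m\lambda$. So $\beta(\rho)=h(2\rho^2)/(2n\rho^2)$ is nonincreasing, with values in $[0,b]$.

A BSC contracts mutual information by the factor $\rho^2$ [12]. Replacing one BSC output by an observation that reveals the input with probability at least $\rho^2$ therefore cannot decrease the information in the lemma. To see this, condition on the other outputs on the same side and use the chain rule, as in [13].

We have $1-e^{-2\rho^2}\ge\rho^2$. Replace all outputs in this way, and take $\lambda=2\rho^2$ and $\lambda'=2\sigma^2\ge M\lambda$. By concavity, the information is at most
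$$h(\lambda)-\frac{\lambda}{\lambda'}\big(h(2\lambda')-h(\lambda')\big)=n\lambda\big[\beta(\rho)+\beta(\sigma)-2\beta(\sqrt2\sigma)\big].$$
Monotonicity of $\beta$ completes the proof. ∎

Define $w=\mathbb E[\mu|V]$ and $u(\rho)=\|w\|^2/(n\rho^2)$.

**Lemma 3.** *For $0<\rho\le1/2$ and any integer $M\ge1$,*
$$u(\rho)\le8\big(\beta(\rho)-\beta(2\sqrt M\rho)\big)+2b/M.\tag{4}$$
*For $0<\rho<\sigma\le1/2$,*
$$\varphi(\sigma)\ge\varphi(\rho)-C_b\Big(\sqrt{\beta(\rho)-\beta(2\sigma)}+\sigma^2+\rho^2/\sigma^2\Big).\tag{5}$$

**Proof.** Write $T=(Y^1,\dots,Y^M)$ and $I=I(Y;T)$. Then $\mathbb E[w|T]=\mathbb E[\mu|T]$, which has squared norm at most $2I$ by (2). The average of the $\mu(Y^l)$ estimates $w$ with mean squared error at most $\|\mu\|^2/M$. So $\|w\|^2\le2I+\|\mu\|^2/M$, and Lemma 2 gives (4).

For (5), take $M=\lfloor(1-\rho^2)\ln(1+4\sigma^2)/(4\rho^2)\rfloor$. Then Lemma 1(c) applies, and
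$$1-3\sigma^2-\rho^2/\sigma^2\le M\rho^2/\sigma^2\le1.$$
If $M=0$, the left inequality makes (5) trivial. Otherwise let $\mu_l=\mathbb E[V|Y^1,\dots,Y^l]$. For $l<M$, (2) gives
$$\langle\mu_{l+1}-\mu_l,\mu(Y^{l+1})\rangle=\|\mu\|^2-\langle\mathbb E[\mu_l|Y^{l+1}],\mu(Y^{l+1})\rangle\ge\|\mu\|\big(\|\mu\|-\sqrt{2I}\big).$$
The martingale increments are orthogonal, so $\|\mu_M\|^2\ge M(\|\mu\|-\sqrt{2I})_+^2$. Lemmas 1(c) and 2 now give
$$\varphi(\sigma)\ge\frac{M\rho^2}{\sigma^2}\Big(\sqrt{\varphi(\rho)}-\sqrt{8(\beta(\rho)-\beta(2\sigma))}\Big)_+^2 .$$
Since $\varphi\le2b$, this implies (5). ∎

### C. Linearization of the Posterior Mean

Define
$$\nu(\rho)=\tfrac12\rho\varphi'(\rho)+2u(\rho).$$
Let $A=A(V)$ be the $n\times m$ matrix with columns $A_j=\mathbb E[\partial_j\mu|V]/\rho$. By Lemma 1(b), its entries lie in $[-1,1]$.

**Lemma 4.** *For $0<\rho\le1/2$ we have $\nu\ge0$, $\|A\|^2\le bn(1+3\rho^2)$, and*
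$$\|\mu-\rho A(Y-\rho X)\|^2\le n\rho^2\nu,\qquad \sum_j\|\partial_j\mu/\rho-A_j\|^2\le3n\nu.$$

**Proof.** Given $V$, the variables $\xi_j=(Y_j-\rho X_j)/\sqrt{1-\rho^2}$ are independent, with mean zero and variance one. Expand
$$\mu=\sum_{T\subseteq[m]}\hat\mu_T(V)\prod_{j\in T}\xi_j.$$
The constant term is $w$, and the linear part is $\rho A(Y-\rho X)$. Thus $\rho^2(1-\rho^2)\|A\|^2\le\|\mu\|^2$, and (3) bounds $\|A\|$.

By Parseval's identity and Lemma 1(a),
$$\sum_T|T|\,\|\hat\mu_T\|^2=(1-\rho^2)\sum_j\|\partial_j\mu\|^2\le\|\mu\|^2+\tfrac12n\rho^3\varphi'.$$
Subtracting $\|\mu\|^2$ gives
$$\|w\|^2+\sum_{|T|\ge2}(|T|-1)\|\hat\mu_T\|^2\le n\rho^2\nu.$$
This proves $\nu\ge0$ and the first displayed claim. The left side of the second claim equals $\rho^{-2}(1-\rho^2)^{-1}\sum_{|T|\ge2}|T|\|\hat\mu_T\|^2$, and $|T|\le2(|T|-1)$ in this sum. ∎

### D. The Bound at One Scale

**Lemma 5.** *Let $\varepsilon_j$ be independent uniform signs, let $|a_j|\le1$, and let $k\ge1$. Then*
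$$\mathbb E\Big|\sum_ja_j\varepsilon_j\Big|\le\frac{p_k}{2}\Big(2k+1+\sum_ja_j^2\Big).$$

Estimates of this type go back to [14]; see also [15]. A sharp bound, with equality for an odd number of unit coefficients, appears in [16, Lemma A.1]. We also need the linear interpolation between odd values of $\sum a_j^2$, for instance at $b=2$. The Appendix gives a full proof.

Let $\bar X=\mathbb E[X|Y]$ and $\gamma(\rho)=\frac{\rho}{n}\frac{d}{d\rho}\|\bar X\|^2$. By Lemma 1(a) and $\|\bar X\|^2\le m$,
$$\gamma\ge0,\qquad\int_0^1\gamma\,\frac{d\rho}{\rho}\le b.\tag{6}$$

**Lemma 6.** *For $0<\rho\le1/2$,*
$$G(\rho)/\rho\le\Lambda(b)+C_b\Big(\sqrt\rho+\sqrt{\nu(\rho)}+\sqrt{\beta(\rho)-\beta(2\rho)}+\gamma(\rho)^{1/6}\Big).$$

**Proof.** Choose $k$ as in (1).

*Bandwidth expansion ($b\ge1$):* Given $V$, couple each $Y_j$, independently over $j$, to a uniform sign $\varepsilon_j$ so that they differ with probability $\rho/2$. The variables $Y_j-\rho X_j-\varepsilon_j$ are then independent and centered, with variance at most $2\rho$. Lemma 4, and Lemma 5 applied to each row of $A$, give
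$$nG/\rho\le\frac{p_k}{2}\big((2k+1)n+\|A\|^2\big)+\sqrt{2\rho n}\,\|A\|+n\sqrt\nu.$$
The bound on $\|A\|$ proves the claim.

*Bandwidth compression ($b<1$):* Here Lemma 5 must be applied on the encoder side. Let $\tilde A=\operatorname{Cov}(V,X|Y)$. Lemmas 1(b) and 4 give $\|\tilde A-A\|\lesssim\sqrt n(\sqrt\nu+\rho)$.

Let $B=B(Y)$ be $\tilde A$ with each nonzero row scaled to unit length. Given $V$, the mean modulus of the $i$th entry of $A(Y-\rho X)$ is at most the length of the $i$th row of $A$. Therefore
$$nG/\rho\le\langle\tilde A,B\rangle+C_bn(\sqrt\nu+\rho).\tag{7}$$

Fix $K>0$. Let $\Pi=\Pi(Y)$ project onto the left singular vectors of $B$ with singular values above $K/\rho$. Since $|B|^2\le n$, its rank is at most $n\rho^2/K^2$. Put $B'=B-\Pi B$, which has operator norm at most $K/\rho$. The matrix $B'$ is also $B$ multiplied on the right by a projection, so its rows have length at most one.

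We first bound the contribution of $\Pi B$. For a fixed projection $\Pi_0$ of rank $d$ and a standard Gaussian vector $g$,
$$\mathbb Ee^{|\Pi_0\mu|^2/4}=\mathbb Ee^{g\cdot\Pi_0\mu/\sqrt2}\le\mathbb Ee^{|\Pi_0g|^2/4}=2^{d/2}.$$
Apply Bessel's inequality given $(V,Y)$, and then the Donsker–Varadhan inequality given $Y$. This yields
$$\rho^2(1-\rho^2)\|\Pi A\|^2\le\|\Pi(Y)\mu(Y^1)\|^2\le4I(Y;Y^1)+2n\rho^2/K^2.$$
With Lemma 2 we obtain
$$\langle\tilde A,\Pi B\rangle\le\sqrt n\,\|\Pi\tilde A\|\lesssim n\Big(\sqrt{\beta(\rho)-\beta(2\rho)}+K^{-1}+\sqrt\nu+\rho\Big).\tag{8}$$

For $B'$ we use Marton's coupling [17]. Let $\theta_i=\mathbb E[V_i|V_1,\dots,V_{i-1},Y]$. Form $V'$ by flipping $V_i$ with probability $|\theta_i|/(1+|\theta_i|)$ whenever $\theta_iV_i>0$, using independent coins. Then $V'$ is uniform and independent of $Y$. By Pinsker's inequality and the chain rule,
$$\|V-\mathbb E[V'|V,Y]\|^2\le4\sum_i\mathbb E\theta_i^2\le8I(V;Y)\le8bn\rho^2.$$
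Since $\langle V',B'\bar X\rangle=0$, it follows that
$$\langle\tilde A,B'\rangle=\langle V,B'(X-\bar X)\rangle\le\langle V',B'X\rangle+\sqrt{8bn}\,\rho\,\|B'(X-\bar X)\|.\tag{9}$$
Lemma 5, applied given $Y$ to the columns $B'_j$, bounds the first term:
$$\langle V',B'X\rangle\le\sum_j\mathbb E|V'\cdot B'_j|\le\frac{p_k}{2}\big((2k+1)m+n\big)\le n\Lambda(b).$$

Let $\Sigma=\operatorname{Cov}(X|Y)$. Lemma 1 with $F=X$ gives $\|\Sigma\|^2\lesssim n\gamma/\rho^2$. Hence
$$\|B'(X-\bar X)\|^2=\mathbb E\operatorname{tr}(B'^{\mathsf T}B'\Sigma)\le\frac{K\sqrt n}{\rho}\|\Sigma\|\lesssim\frac{Kn\sqrt\gamma}{\rho^2}.$$
So the last term of (9) is $\lesssim nK^{1/2}\gamma^{1/4}$. Combine (7)–(9) with $K=\gamma^{-1/6}$, letting $K\to\infty$ if $\gamma=0$. ∎

### E. Counting the Scales

**Proof of Theorem 1.** Call $\rho$ *exceptional* if $G(\rho)>(\Lambda(b)+\epsilon)\rho$. We can choose $c\in(0,\frac12)$, depending only on $b$, with two properties.

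- If $\rho$ is exceptional, then $G(\rho')>(\Lambda(b)+\epsilon/2)\rho'$ for all states $\rho'\in[\rho,e^{c\epsilon}\rho]$. This holds because $G$ is nondecreasing.
- If $G(\rho)>(\Lambda(b)+\epsilon/2)\rho$, while $\rho\le c\epsilon^2$, $\beta(\rho)-\beta(2\rho)\le c\epsilon^2$ and $\gamma(\rho)\le c\epsilon^6$, then $\nu(\rho)>c\epsilon^2$. This holds by Lemma 6.

Put $M=\lceil C\epsilon^{-2}\rceil$ and $\eta=1/M$, where $C$ is sufficiently large in terms of $b$ and $c$.

Suppose the exceptional set meets $H$ octaves. Discard those that reach above $\eta$, and take an exceptional point from every $\lceil\log_2(8/\eta)\rceil$th of the rest. This gives points $\rho_1<\dots<\rho_J\le\eta$ with $\rho_{i+1}\ge4\rho_i/\eta$, and
$$H\lesssim(J+1)\ln(2/\epsilon).\tag{10}$$
Let $\rho_i'=e^{c\epsilon}\rho_i\le2\rho_i$. Delete the index $i$ if
$$\beta(\rho_i)-\beta(4\rho_i/\eta)>\eta\qquad\text{or}\qquad\int_{\rho_i}^{\rho_i'}\gamma\,\frac{d\rho}{\rho}>\frac{c^2\epsilon^7}{2}.$$
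By monotonicity of $\beta$ and by (6), the number of deleted indices is $\lesssim\epsilon^{-7}$. Relabel the remaining ones $1,\dots,J'$.

Consider a remaining interval $[\rho_i,\rho_i']$. It has measure $c\epsilon$ under $d\rho/\rho$. On at least half of it $\gamma\le c\epsilon^6$, and so $\nu>c\epsilon^2$ there. On all of it $\nu\ge0$, and (4) gives $u\le(8+2b)\eta$. Integrating the definition of $\nu$, we get
$$\varphi(\rho_i')-\varphi(\rho_i)\ge c^2\epsilon^3-4(8+2b)\eta c\epsilon\ge c^2\epsilon^3/2.$$

Between consecutive intervals, (5) gives
$$\varphi(\rho_{i+1})-\varphi(\rho_i')\ge-C_b\big(\sqrt{\delta_i}+2\eta^2\big),\qquad\delta_i=\beta(\rho_i')-\beta(2\rho_{i+1}).$$
No point lies in more than two of the intervals $[\rho_i',2\rho_{i+1}]$, so $\sum\delta_i\le2b$. Add all the increments, and use $0\le\varphi\le2b$, $\eta^2\le\epsilon^4/C^2$ and the Cauchy–Schwarz inequality. The result is
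$$J'c^2\epsilon^3/4\le2b+C_b\sqrt{2bJ'}.$$
Thus $J'\lesssim\epsilon^{-6}$ and $J\lesssim\epsilon^{-7}$. By (10), $H\lesssim\epsilon^{-8}$. ∎

## V. Source-Channel Interface

### A. Limits of Separate and Hybrid Schemes

In each scheme of [1, Sec. V], the receiver interface carries only reliably decoded messages and raw channel outputs. We say that a code sequence has *raw rate $a$*, where $0\le a\le b$, if in each state the reconstruction is a function of:

- the outputs $Y_{\mathcal J}$ of a fixed set $\mathcal J$ of at most $an$ channel uses, and
- a message $\hat W(Y)$ that equals a function of $V$ with probability tending to one.

The set and the message may depend on the state. Separation schemes have $a=0$. Systematic coding and residue splitting have $a\le1$, with any number of digital layers.

**Theorem 3.** *On a composite BSC with $\mathbb E\rho_S>0$, a code sequence of raw rate $a$ with distortions $D_n$ satisfies*
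$$\limsup_{n\to\infty}\frac{1-2\,\mathbb ED_n(\rho_S)}{\mathbb E\rho_S}\le\sqrt a+C_b\sqrt\Delta.$$

**Proof.** Fix $0<\rho\le1/2$. The messages $\hat W(Y)$ and $\hat W(Y^1)$ agree with probability tending to one, and take at most $2^m$ values. Fano's inequality gives $H(\hat W)\le I(Y;Y^1)+o(n)$. By (2) and Lemma 2,
$$n(1-2D_n)^2\le2I(V;Y_{\mathcal J},\hat W)\le an\rho^2(1+\rho^2)+8n\rho^2\big(\beta(\rho)-\beta(2\rho)\big)+o(n).$$
Take square roots and average over the state. The last term disappears by bounded convergence. For the other terms, use $\tilde{\mathbb E}\rho\le2\Delta$ and $\tilde{\mathbb E}[\beta(\rho)-\beta(2\rho)]\le2b\Delta$. States above $1/2$ contribute at most $2\Delta$ to the ratio. ∎

For $b\ge1$, uncoded transmission has raw rate $1$ and ratio exactly $1$. Theorems 2 and 3 therefore give the following limits as $\Delta\to0$.

| Class of schemes | Best ratio $(1-2\mathbb ED)/\mathbb E\rho_S$ | At $b=2$ |
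|---|---|---|
| Separation | $0$ | $0$ |
| Raw rate at most $1$, including the joint schemes of [1] | $1$ | $1$ |
| All codes | $\Lambda(b)$ | $5/4$ |
| State known to the transmitter | $\sqrt b$ | $\sqrt2$ |

### B. Numerical Example

At $b=2$, the code of Theorem 2 sends half of the source bits once and the other half three times. Only source bits and majority decisions cross the interfaces. Both interface complexities, as measured in [1], are therefore one bit per source symbol.

The code also helps outside the asymptotic regime. Take the example of [1], with $\alpha_1=0.25$, $\alpha_2=0.45$ and bad-state probability $0.7$. The code has $(D_1,D_2)\approx(0.203,0.438)$ and expected distortion $0.367$. The best scheme reported in [1] for this case is the systematic code for the good state. Its formulas evaluate to $(0.181,0.450)$ and expected distortion $0.369$, with transmitter and receiver interface complexities $1.19$ and $1.06$. We do not claim optimality for this two-state channel.

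## VI. Conclusions

For a BSS over a composite BSC, long codes can outperform repetition and majority codes by a fixed relative margin on only boundedly many noise scales. This determines, for every bandwidth ratio, the best slope of the distortion curve at $\alpha=1/2$. It also determines the leading term of $\frac12-D^e$ as $\Delta\to0$. We have not optimized the constants or the exponent $8$, and the converse improves on Shannon's bound only when $\Delta$ is small. The true rate of convergence in Theorem 2 remains open.

## Appendix: Proof of Lemma 5

Notation here is local. We may assume $a_j\in[0,1]$. Put $S=\sum a_j\varepsilon_j$ and $v=\sum a_j^2$. Part A uses a Beurling–Selberg majorant of $|x|$ (see [18]) and pairs the frequencies $s$ and $\pi-s$. The proof in [16] also combines a majorant with this pairing. The linear interpolation comes from inequality (12).

### A. Reduction to a Trigonometric Inequality

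Define
$$\kappa(\tau)=-\frac1\pi\frac{d}{d\tau}\frac{\pi-\tau}{\sin\tau},\qquad \Phi(x)=\frac4{\pi^2}+\frac2\pi\int_0^\pi(1-\cos x\tau)\kappa(\tau)\,d\tau.$$
Integration by parts gives
$$\Phi(x)=\frac4{\pi^2}\cos^2\frac{\pi x}2+xH(x),\qquad H(x)=\frac2{\pi^2}\int_0^\pi\frac{(\pi-\tau)\sin x\tau}{\sin\tau}\,d\tau.$$
We have $H(x+2)-H(x)=\frac8{\pi^2}\cos^2(\pi x/2)/(x+1)^2$. Also $H(x)\to1$ as $x\to\infty$, by the Dirichlet integral and the Riemann–Lebesgue lemma. So for $x>0$,
$$\Phi(x)-x=\frac4{\pi^2}\cos^2\frac{\pi x}2\,\Big[1-2x\sum_{l\ge0}(x+2l+1)^{-2}\Big].$$
By convexity the sum is at most $\frac12\int_x^\infty z^{-2}dz$. Hence $\Phi(x)\ge|x|$, with equality at odd integers.

For $0<s<\pi/2$, set
$$t=\pi-s,\quad c=\cos s,\quad\lambda=\tfrac12\tan s,\quad P=\prod_j\cos a_js,\quad Q=\prod_j\cos a_jt.$$
We have $\kappa(s)>0$ and
$$r_0:=\frac{\kappa(t)}{\kappa(s)}=\frac{\tan s-s}{\tan s+t}\in(0,1),\qquad s+r_0t=(1-r_0)\tan s.$$
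Folding the integral for $\mathbb E\Phi(S)$ at $\pi/2$ gives
$$\mathbb E|S|\le\frac4{\pi^2}+\frac2\pi\int_0^{\pi/2}\kappa(s)\big[1+r_0-(P+r_0Q)\big]\,ds,\tag{11}$$
with equality when the weights are an odd number of ones.

We will prove that for every integer $N\ge0$ and every $r\in[0,r_0]$,
$$P-(-1)^NrQ\ \ge\ \ell_N(v):=c^N\big[1-r+(s+rt)\lambda(N-v)\big].\tag{12}$$
Take $N=2k+1$ and $r=r_0$. Then (12) is an equality when the weights are $2k-1$ or $2k+1$ ones. Substituting it into (11) bounds $\mathbb E|S|$ by an affine function of $v$ that is exact in those two cases. The exact values are $\Lambda(2k-1)$ and $\Lambda(2k+1)$, so the affine function is $\frac{p_k}2(2k+1+v)$. This proves Lemma 5, given (12).

### B. Five Elementary Facts

Fix $s$, and let $a_0=\pi/(2t)$.

**(i)** *The ratio $\omega(a)=\cos at/\cos as$ decreases from $1$ to $-1$ on $[0,1]$, and vanishes at $a_0$.*

Its derivative has the sign of $s\cos at\sin as-t\sin at\cos as$. This is negative for $a\ge a_0$. For $0<a<a_0$ it is negative because $s\tan as<t\tan at$. In particular, $|Q|\le P$.

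**(ii)** *If $v=l+z$ with $l\ge0$ an integer and $z\in[0,1]$, then $P\ge c^l\cos(s\sqrt z)\ge c^v$.*

This holds because $\ln\cos(s\sqrt z)$ is concave in $z$ and vanishes at $0$.

**(iii)** *For $a\in[0,1]$ and $r\ge0$, $\ \cos as+r\cos at\ge c[1-r+(s+rt)\lambda(1-a^2)]$.*

For $0<\tau\le\pi$, the function $\cos(\tau\sqrt z)$ is convex on $[0,1]$. Use its tangent at $z=1$ for $\tau=s$ and $\tau=t$.

**(iv)** *For $a\in[a_0,1]$ and $r\in[0,r_0]$, $\ s\cos as-rt\cos at\ge c(s+rt)$.*

The left side is concave in $a$, and equality holds at $a=1$. At $a=a_0$, by (iii) with $r=0$, it suffices to show $s^2\lambda(1-a_0^2)\ge r_0t$. Write $s=\pi(1-z)/2$ with $0<z<1$. The condition becomes
$$z(\tan s+t)(2+z)\ge\pi(1+z)^3g(s),\qquad g(x)=\frac{1-x\cot x}{x^2}=\sum_{l\ge1}\frac2{l^2\pi^2-x^2}.$$
The function $g$ is increasing and convex in $x^2$, with $g(0)=1/3$ and $g(\pi/2)=4/\pi^2$. Therefore
$$z\tan s=z\cot\frac{\pi z}{2}\ge\frac2\pi(1-z^2),\qquad\frac{\pi^2}2g(s)\le2-\Big(2-\frac{\pi^2}6\Big)z(2-z).$$
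It now suffices to check
$$(2+z)\Big[1+\Big(\frac{\pi^2}4-1\Big)z\Big]\ge(1+z)^2\Big[2-\Big(2-\frac{\pi^2}6\Big)z(2-z)\Big].$$
The difference of the two sides is
$$z\Big[\Big(2-\frac{\pi^2}6\Big)(2+3z-z^3)-\Big(5-\frac{\pi^2}2\Big)-\Big(3-\frac{\pi^2}4\Big)z\Big]\ge z\Big(\frac{5\pi^2}{12}-4\Big)>0.$$

**(v)** *Inequality (12) holds for $N=2$ and $r=r_0$.*

Write $r=r_0$. We show that for all real $x$,
$$\cos sx-r\cos tx\ge(1-r)\big(1-\tfrac12x^2\sin^2s\big).$$
Taking expectations at $x=S$ then gives (v). With $|x|=2w$, the inequality reads $\sin^2sw\le(1-r)w^2\sin^2s+r\sin^2tw$. By convexity of the square, it follows from
$$|\sin sw|\le(1-r)w\sin s+r|\sin tw|.\tag{13}$$

For $w\le1$, let $F(w)=(1-r)w\sin s+r\sin tw-\sin sw$. Then $F(0)=F(1)=F'(1)=0$. The ratio $\sin tw/\sin sw$ decreases on $(0,1]$, so $F''$ changes sign at most once, from negative to positive. Hence $F\ge0$, first on the convex part and then on the concave part.

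For $w>1$, put $h=\min(w-1,2/\pi)$. Then
$$|\sin tw-\sin sw|=2\,|\cos(\pi w/2)|\,|\sin((\pi/2-s)w)|\le\pi hwc.$$
Let $\psi(x)=\sin x/x$ and $\chi(x)=-\psi'(x)=\int_0^1y\sin xy\,dy$. Since $\pi r/(1-r)=\tan s-s$, (13) follows from
$$|\psi(sw)|\le\psi(s)-sh\,\chi(s).\tag{14}$$
The function $\chi$ increases on $[0,\pi/2]$ and is concave on $[0,\pi]$. Also $\chi(1+\pi/2)>0.409>4/\pi^2=\chi(\pi/2)$. Thus $\chi\ge\chi(s)$ on $[s,1+\pi/2]$.

As $sh\le1$, the right side of (14) is at least $\psi(s+sh)$. This proves (14) when $sw\le\pi$. When $sw>\pi$, the left side is below $0.22$, while the right side is at least $2/\pi-4/\pi^2>0.23$.

### C. Proof of (12)

We use induction on $N$.

If $v\ge N$, the left side of (12) is at least $(1-r)c^v$ by (i) and (ii). This is at least $\ell_N(v)$, because $c^{v-N}\ge1-(v-N)\ln(1/c)$ and $\ln(1/c)\le s\lambda$. In particular, (12) holds for $N=0$.

If $v\le N-2$, then $\ell_N(v)\le\ell_{N-2}(v)$, because $s+rt\le(1-r)\tan s$. The induction hypothesis applies. So assume $N-2<v<N$.

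*Case 1: some weight $a$ is at least $a_0$.* Let $P',Q',v'$ refer to the other weights, and put $r'=-r\omega(a)\in[0,r]$. The left side of (12) equals $\cos(as)\,[P'-(-1)^{N-1}r'Q']$.

If $v'\le N-1$, induction bounds it below by
$$c^{N-1}\big[\cos as+r\cos at+(s\cos as-rt\cos at)\lambda(N-1-v')\big].$$
This is at least $\ell_N(v)$ by (iii) and (iv).

If $v'>N-1$, let $a_*=\sqrt{v-N+1}\in(a,1)$. By (i), $|Q|\le-\omega(a_*)P$. By (ii), the left side of (12) is then at least $c^{N-1}(\cos a_*s+r\cos a_*t)$. Now apply (iii).

*Case 2: all weights are below $a_0$, and $N$ is odd.* Here $Q\ge0$.

If $v\ge a_0^2$, replace the weights by $\lfloor v/a_0^2\rfloor$ copies of $a_0$ and one remainder, keeping $v$ fixed. By the concavity used in (ii), $P$ does not increase, and $Q$ becomes zero. Case 1 applies to the new weights.

If $v<a_0^2$, then $N=1$. The same concavity gives $P\ge\cos(s\sqrt v)$ and $Q\ge\cos(t\sqrt v)$. Now apply (iii).

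*Case 3: all weights are below $a_0$, and $N$ is even.* Both sides of (12) are affine in $r$, so it suffices to treat $r=0$ and $r=r_0$.

For $r=0$, write $v=N-2+a^2+a'^2$ with $a\in\{0,1\}$ and $a'\in[0,1]$. Then (ii) gives $P\ge c^{N-2}\cos as\cos a's$. Apply (iii) with $r=0$ to both factors.

For $r=r_0$, choose $j$ and $a_*\in[0,a_j]$ with
$$a_1^2+\dots+a_{j-1}^2+a_*^2=v-N+2.$$
Let $P^*,Q^*$ refer to the weights $(a_1,\dots,a_{j-1},a_*)$. Since $\sum_{i\ge j}a_i^2=N-2+a_*^2$, (ii) gives $P\ge c^{N-2}P^*$. By (i), $0\le Q/P\le Q^*/P^*\le1$. Hence, by (v),
$$P-rQ\ge c^{N-2}(P^*-rQ^*)\ge c^{N-2}\ell_2(v-N+2)=\ell_N(v).\qquad∎$$
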